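# The minimum number of cells of a zooming quantizer for input-to-state stabilization of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many cells a single time-invariant zooming quantizer needs in order to stabilize a linear system. The quantizer is a fixed partition of a compact range, scaled by one radius. Each cell specifies a center and a factor by which the radius is multiplied. Cells may have any shape, and the factors may differ between cells. For every stabilizable system with an unstable or marginal mode, the minimum number of cells is $\max\{\lfloor\mu\rfloor,g\}+1$. Here $\mu$ is the product of the moduli of the corresponding eigenvalues of the sampled system, and $g$ is their largest geometric multiplicity. With an overflow symbol and a symbol at the origin, such a quantizer yields input-to-state stability (ISS) under completely unknown disturbances. When $g\le\mu$, the resulting alphabet is within two symbols of what any strategy requires. The result is one of existence: we do not bound the complexity of the cells or the size of the gains.

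## 1 Introduction

Stabilization over a finite-rate channel is commonly achieved with a quantizer whose range is rescaled at each sample [2, 3]. Under disturbances of unknown size, suitable zooming rules give ISS [4, 5]. Zamani and Yang [1] obtained ISS with a particularly simple structure. One cube is divided into $N^{n_x}$ cells, where $n_x$ is the state dimension and $N>\max\{1,\|e^{A\tau_s}\|_\infty\}$. Two further symbols signal overflow and proximity to the origin. Their scheme therefore uses at least $2^{n_x}$ cells, however weak the instability.

The data-rate theorem [6, 7] only requires more than $\mu$ symbols per sample. Schemes that approach this bound use additional memory: they serve the modes in turn, keep a separate radius for each mode, or operate on blocks of samples [5–7]. The exact alphabet size found in [8] for stochastic disturbances is also attained by a protocol with several phases. We ask how far the count in [1] can be lowered while keeping one fixed quantizer and one radius, with no clock. As in Jayant's adaptive quantizer [9], the zoom factor may depend on the current cell.

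For a diagonal system, product quantizers use $\prod_i(\lfloor|\lambda_i|\rfloor+1)$ cells, where $\lambda_i$ are the eigenvalues of the sampled system; compare [10]. With a common zoom factor and arbitrary cells, the question is closely related to the existence of interior points in self-affine sets. The closest results we know come from that literature. For an expanding $n\times n$ matrix of absolute determinant $\mu$, Hare and Sidorov [11] obtain interior points with two translations if the matrix is cyclic and $\mu\le2^{1/n}$. Feng and Feng [12] obtain them with more than $\mu^2$ typical translations if the inverse matrix has norm below $1/2$.

This paper gives the exact minimum for every system, including those with repeated eigenvalues, Jordan blocks or resonances. It also gives the best decay rate for each number of cells. The main idea is that two very different zoom factors let long sequences of symbols act in an order unrelated to their order in time. Such sequences can be overlaid with almost arbitrary weights, at a negligible cost in rate.

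Several ingredients are borrowed. We use a second-moment estimate for random subset sums, as in [13], a doubling argument for covering a group [14], and the standard uncrossing argument for submodular functions. Random perturbations of sums of Cantor sets appear in [15], and words with fixed letter frequencies in [16]. The passage from the quantizer to ISS follows the design in [1].

Section 2 formulates the problem, and Section 3 states the results. Section 4 gives the strategy, Section 5 constructs the quantizer, and Section 6 proves ISS. Section 7 contains an example, and Section 8 concludes. The technical lemmas are proved in Appendix A.

*Notation:* Norms are Euclidean, and $\mathbb B$ is the closed unit ball of the space in question. Sums of sets are Minkowski sums. We write $\mathcal A\preceq\mathcal A'$ if $\mathcal A$ lies in a translate of $\mathcal A'$. This relation is transitive and is preserved by sums and linear maps. Shannon entropy in nats is denoted by $\operatorname{Ent}$.

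## 2 Problem formulation

### 2.1 System definition

Consider
$$\dot x=Ax+Bu+Dd,\qquad x(0)=x_0\in\mathbb R^{n_x},\tag{1}$$
where the unknown disturbance $d$ is measurable and locally essentially bounded.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $A$ is not Hurwitz.

Choose coordinates $x=(z,x_s)$ in which $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is Hurwitz and all eigenvalues of $A_u\in\mathbb R^{n\times n}$ have nonnegative real parts. The corresponding pair $(A_u,B_u)$ is controllable. For a sampling period $\tau_s>0$, let
$$G:=e^{A_u\tau_s},\qquad \mu:=|\det G|\ge1,$$
and let $g$ be the largest geometric multiplicity of an eigenvalue of $G$.

### 2.2 Information structure

At each time $t_k=k\tau_s$, the sensor sends one symbol to the controller. Write $z_k:=z(t_k)$.

A *zooming quantizer with $M$ cells* consists of a compact range $\Omega\subset\mathbb R^n$ with nonempty interior, a map $Q:\Omega\to\{1,\dots,M\}$, centers $c_i\in\mathbb R^n$, and zoom factors $\rho_i>0$.

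Suppose that $z_k$ lies in $z_k^*+E_k\Omega$. The sensor sends $i=Q(\xi_k)$, where $\xi_k:=(z_k-z_k^*)/E_k$. The estimate $z_k^*+E_kc_i$ is propagated under the applied control to give $z^*_{k+1}$, and $E_{k+1}=\rho_iE_k$. If $d=0$, then, whatever the control,
$$\xi_{k+1}=f_i(\xi_k),\qquad f_i(\xi):=\rho_i^{-1}G(\xi-c_i).\tag{2}$$

**Definition 1.** The quantizer is *stabilizing with rate* $\nu\in(0,1)$ if there are $\delta>0$ and $C\ge1$ with the following property. Whenever $\xi_0,\dots,\xi_{k-1}\in\Omega$ and $|\xi_{j+1}-f_{Q(\xi_j)}(\xi_j)|\le\delta$ for all $j<k$, we have
$$\xi_k\in\Omega,\qquad\prod_{j<k}\rho_{Q(\xi_j)}\le C\nu^k.$$

Thus relatively small disturbances cause no escape, and the radius decays exponentially. The data-rate condition of [1] makes the cube such a quantizer for the full state, with any common factor in $(\|e^{A\tau_s}\|_\infty/N,1)$.

## 3 Main results

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\nu\in(0,1)$.*

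*a) If a quantizer with $M$ cells is stabilizing with rate $\nu$, then $M>g$ and $M\nu^n\ge\mu$.*

*b) If $M>g$ and $M\nu^n>\mu$, then some quantizer with $M$ cells is stabilizing with rate $\nu$. It uses only two distinct zoom factors.*

*In particular, the minimum number of cells of a stabilizing quantizer is*
$$M^*=\max\{\lfloor\mu\rfloor,g\}+1.$$

So the only cost of using one fixed quantizer is the condition $M>g$.

**Theorem 2.** *Suppose that Assumption 1 holds. The strategy of Section 4, built on a stabilizing quantizer with $M^*$ cells, uses $M^*+2$ symbols and yields $\gamma_1,\gamma_2,\gamma_3\in\mathcal K_\infty$ such that, for all $x_0$ and $d$,*
$$|x(t)|\le\gamma_1(|x_0|)+\gamma_2(\|d\|_{[0,\infty)})\qquad\forall t\ge0,\tag{3}$$
$$\limsup_{t\to\infty}|x(t)|\le\gamma_3\Big(\limsup_{t\to\infty}|d(t)|\Big).\tag{4}$$
*No deterministic strategy with at most $\mu$ symbols per sample satisfies (4).*

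Properties (3) and (4) are those established in [1], with suprema of $|d|$ understood as essential suprema. The last assertion is the classical data-rate bound. If $g\le\mu$, which includes the generic case $g=1$, our alphabet exceeds that bound by at most two symbols.

## 4 Communication and control strategy

Fix a stabilizing quantizer. Translating $\Omega$ by $-o$ and replacing $c_i$ by $c_i-o+\rho_iG^{-1}o$ conjugates the maps (2) by this translation. We may therefore assume that $r\mathbb B\subset\Omega\subset\bar r\mathbb B$ for some $r,\bar r>0$, and that $\delta\le r/2$. Set
$$c_0:=0,\qquad\rho_0:=\nu/C,\qquad r_0:=r\rho_0/(2\|G\|),\qquad E_0:=1.$$
The center $z_k^*$ will always be zero, so the only memory is $E_k$. The state is *visible* at $t_k$ if $z_k\in E_k\Omega$, and *lost* otherwise.

### 4.1 Stabilizing stages

If the state is visible, the sensor sends $i=0$ when $|z_k|\le r_0E_k$, and $i=Q(z_k/E_k)$ otherwise. Both sides set $E_{k+1}=\rho_iE_k$. The controller applies $u(t)=E_k\Psi(t-t_k)c_i$, where
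$$\Psi(t):=-B_u^\top e^{-A_u^\top t}\Big(\int_0^{\tau_s}e^{-A_us}B_uB_u^\top e^{-A_u^\top s}\,ds\Big)^{-1}.$$
This control steers $E_kc_i$ to zero in one period. Hence
$$z_{k+1}=G(z_k-E_kc_i)+\omega_k,\qquad|\omega_k|\le\Phi\|d\|_{[t_k,t_{k+1}]},$$
for a constant $\Phi$.

### 4.2 Searching stages

If the state is lost, the sensor sends an overflow symbol and the control is zero. Both sides set $E_{k+1}=4\|G\|\max\{E_k,1\}$.

The control is nonzero only when $|z_k|>r_0E_k$. Thus there is $C_0\ge1$ such that, in both stages,
$$|u(t)|\le C_0|z_k|\ \text{ on }[t_k,t_{k+1}),\qquad|z_{k+1}|\le C_0|z_k|+|\omega_k|.\tag{5}$$

## 5 Construction of the quantizer

For a word $w=w_0\cdots w_{L-1}$ over $\{1,\dots,M\}$, let $\rho(w):=\prod_k\rho_{w_k}$ and $f_w:=f_{w_{L-1}}\circ\cdots\circ f_{w_0}$. Then
$$f_w(\xi)=\rho(w)^{-1}G^L(\xi-\pi(w)),\qquad\pi(w):=\sum_{k<L}\rho(w_0\cdots w_{k-1})G^{-k}c_{w_k}.\tag{6}$$
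Our aim is to make the points $\pi(w)$ a sufficiently fine net of some convex body. In Sections 5.1–5.3, we assume that $M>g$ and $M\nu^n>\mu$.

### 5.1 Centers and zoom factors

Group the generalized eigenspaces of $G$ by the modulus of the eigenvalue. This gives $\mathbb R^n=X_1\oplus\cdots\oplus X_s$, and we call each summand a *class*. We omit the index when discussing one class $X$, and write $m:=\dim X$.

On $X$, the matrix $G$ is a positive multiple of a matrix $U$ with unimodular eigenvalues. Write $U=Se^{\mathcal N}$, where $S$ is semisimple, $\mathcal N$ is nilpotent, and the two commute. In each eigenspace of $S$, choose a basis of chains $v,\mathcal Nv,\dots$, compatibly with complex conjugation. Let $X^{(p)}$ be the real part of the span of the vectors $\mathcal N^pv$. Then $X=\bigoplus_pX^{(p)}$, each $X^{(p)}$ is $S$-invariant, and $\mathcal NX^{(p)}\subset X^{(p+1)}$.

Definition 1 does not depend on the norm. We use an inner product for which all these subspaces are orthogonal and each $S$ is an isometry. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $X^{(0)}$. Note that $\|U^{\pm j}\|$ grows at most polynomially in $j$.

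**Lemma 1.** *There are centers $c_1,\dots,c_M$ with the following property. For every class and every forest on $\{1,\dots,M\}$ with $j$ edges, the vectors $\Pi(c_i-c_{i'})$, taken over the edges $\{i,i'\}$, generate a $U$-invariant subspace of dimension at least $jm/(M-1)$.*

*Proof.* See Appendix A.1.

Fix these centers. Let $\mathbb F$ be the field generated by the entries of $G$, of the centers, and of the matrices $U$ and $\Pi$ of all classes. Choose $\rho\in(0,\nu)$, transcendental over $\mathbb F$, with $M\rho^n>\mu$. Put $F:=G/\rho$. On each class, $F=aU$ with $a>1$, and $\sum_im_i\ln a_i<\ln M$. Fix $\eta,\varepsilon\in(0,1)$ such that
$$\sum_im_i\ln a_i\le(1-\eta)^3\ln M,\qquad(n+8+3\ln M)\varepsilon<\eta.\tag{7}$$

For a large parameter $R$, the zoom factors are
$$\rho_1=\cdots=\rho_{M-1}=\rho/R,\qquad\rho_M=\rho R^{M-1}.$$
Call $R>1$ *generic* if both of the following hold:

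- $R$ is transcendental over $\mathbb F(\rho)$.
- For each class, $\ln a/\ln R$ is not a rational combination of $1$ and the numbers $\arg\lambda/2\pi$, where $\lambda$ ranges over the eigenvalues of $U$.

All but countably many $R$ are generic.

The *height* $h_k$ of a word starts at $h_0=0$. It rises by $M-1$ at each letter $M$ and falls by $1$ at each other letter. Thus $M$ divides $k+h_k$, and
$$\pi(w)=\sum_kR^{h_k}F^{-k}c_{w_k}.\tag{8}$$

Choose a multiple $H$ of $M$ so large that at least $M^{(1-\varepsilon)H}$ words of length $H$ contain every letter equally often. Choose a multiple $\ell$ of $H$ with
$$\varepsilon^2\ell\ln M\ge18n^3H.\tag{9}$$
A *block* is a concatenation of $\ell/H$ such words. The set $\mathcal W$ of blocks has at least $M^{(1-\varepsilon)\ell}$ elements. Every block has $|h_k|\le H$ and $h_\ell=0$. None of these choices depends on $R$.

### 5.2 Weighted sums of blocks

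Fix a class, and put
$$y(w):=\Pi\pi(w),\qquad\mathcal Y:=y(\mathcal W),\qquad\beta:=\frac{\ell\ln M}{m}.$$
The first two lemmas show that blocks do not concentrate along subspaces.

**Lemma 2.** *Let $R$ be generic and $V\subset X$ be a $U$-invariant subspace. Each coset of $V$ contains $y(w)$ for at most $e^{\beta\dim V}$ blocks $w$.*

*Proof.* See Appendix A.2.

**Lemma 3.** *Let $R$ be generic, $q:=\lceil2^{m+1}m/\varepsilon\rceil$, and $w$ be uniform on $\mathcal W$. For every subspace $V\subset X$,*
$$\sum_{j<q}\operatorname{Ent}\big(w\mid U^{-j}y(w)\bmod V\big)\le q\beta(\dim V+\varepsilon).$$

*Proof.* See Appendix A.3.

With suitable positive weights, sums of blocks then form a net of nearly optimal size.

**Lemma 4.** *For all sufficiently large generic $R$ and $J:=\lceil\varepsilon\ln R\rceil$, there are $\sigma_0,\dots,\sigma_{J-1}>0$ such that*
$$\varrho\,\mathbb B\preceq\sum_{j<J}\sigma_jU^{-j}\mathcal Y+\mathbb B,\qquad\varrho:=R^{(1-(m+6)\varepsilon)\varepsilon\beta}.$$

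*Proof.* See Appendix A.4.

### 5.3 Scheduling the blocks

A *position* is a pair of integers $(k,h)$ such that $M$ divides $k+h$. A *schedule* is a finite list of positions in which consecutive entries $(k,h)$ and $(k',h')$ satisfy
$$|h'-h|\le k'-k-\ell.\tag{10}$$
Its *sum* is the set $\sum_{(k,h)}R^hF^{-k}\pi(\mathcal W)$.

A height change $\Delta h$ can be made in $\Delta k\ge|\Delta h|$ steps whenever $M$ divides $\Delta k+\Delta h$, by using the letter $M$ exactly $(\Delta k+\Delta h)/M$ times. Suppose that the first position of a schedule is reached in this way from $(0,0)$. Place an arbitrary block at each position and a fixed word in each gap. By (8), the resulting points $\pi(w)$ form a translate of the sum of the schedule.

The weights in Lemma 4 take a long time to realize accurately. The next lemma spreads this cost by reusing each weight for a long run of blocks. Let $\operatorname{pr}_X$ be the projection onto $X$.

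**Lemma 5.** *Fix a class and a sufficiently large generic $R$. For all sufficiently large $L$, there is a schedule whose positions satisfy $0\le k\le L-\ell$ and $|h|\ln R\le3L\ln M$, and whose sum $\mathcal S$ satisfies, in $X$,*
$$\mathbb B\preceq\operatorname{pr}_X\mathcal S+M^{-(1-\eta)L/m}\,\mathbb B.$$

*Proof.* See Appendix A.5.

Different classes grow at different rates. Suitable delays therefore make the schedule of one class almost invisible in the others.

**Lemma 6.** *For all sufficiently large generic $R$, there are a compact set $\mathcal R_*$ with nonempty interior, a compact subset $\mathcal R_*'$ of its interior, and an integer $L_*$ with the following property. For each $\xi\in\mathcal R_*$, some word $w$ of length $L_*$ satisfies $f_w(\xi)\in\mathcal R_*'$ and $\rho(w)\le\nu^{L_*}$.*

*Proof.* See Appendix A.6.

### 5.4 Proof of Theorem 1

*Part a).* Run (2) from any $\xi_0\in\Omega$ with $E_0=1$. Then $E_k\le C\nu^k$, and $e_k:=E_k\xi_k$ satisfies $e_{k+1}=G(e_k-E_kc_{i_k})$, where $i_k=Q(\xi_k)$.

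By (6), the set $\Omega$ is covered by $M^k$ translates of $C\nu^kG^{-k}\mathbb B'$, for a fixed ball $\mathbb B'$. Comparing volumes as $k\to\infty$ gives $M\nu^n\ge\mu$.

Suppose that $M\le g$, and let $\lambda$ be an eigenvalue of geometric multiplicity $g$. Consider pairs $(v,\theta)$, where $v^\top G=\lambda v^\top$ and $\theta\in\mathbb C$. They form a space of dimension $g+1$, so the $M$ equations
$$\lambda v^\top c_i=\theta(\lambda-\rho_i)$$
have a nonzero solution. For this solution,
$$v^\top e_{k+1}-\theta E_{k+1}=\lambda(v^\top e_k-\theta E_k).$$
Since $|\lambda|\ge1$ and $e_k,E_k\to0$, we obtain $v^\top\xi_0=\theta$ for every $\xi_0\in\Omega$. As $\Omega$ has nonempty interior, $v=0$ and $\theta=0$, a contradiction.

After projection onto $z$, both arguments also apply to quantizers that act on the full state $x$.

*Part b).* Apply Lemma 6. For a word $w$ with $1\le|w|\le L_*$, let $\Omega_w$ be the set of initial points from which every trajectory that follows $w$, with errors of norm at most $\delta$ at each step, ends in $\mathcal R_*$. Each $\Omega_w$ is compact. For small $\delta$, each point of $\mathcal R_*$ lies in $\Omega_w$ for the word supplied by Lemma 6. Define
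$$\Omega:=\bigcup_w\Omega_w,\qquad W(\xi):=\min\{\rho(w)\nu^{-|w|}:\xi\in\Omega_w\}.$$
Then $\mathcal R_*\subset\Omega$, and $W\le1$ on $\mathcal R_*$. Let $Q(\xi)$ be the first letter of a minimizing word, with ties broken in a fixed order.

Write the minimizing word as $iw'$, and let $|\xi'-f_i(\xi)|\le\delta$. If $w'$ is nonempty, then $\xi'\in\Omega_{w'}$. Otherwise $\xi'\in\mathcal R_*$. In both cases,
$$\xi'\in\Omega,\qquad\rho_iW(\xi')\le\nu W(\xi).$$
Since $W$ takes finitely many positive values, Definition 1 holds with $C=\max W/\min W$. ∎

## 6 Stability analysis

We may assume that $d$ is essentially bounded, since otherwise (3) and (4) are trivial.

### 6.1 Episodes

An *episode* starts at index $0$, and at each $j\ge1$ such that the state is visible at $t_{j-1}$ and $|\omega_{j-1}|>\delta E_j$. It ends just before the next episode starts. Episodes are used only in the analysis.

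At a start $j\ge1$, we have $|z_{j-1}|\le\bar rE_j/\min_{0\le i\le M}\rho_i$. By (5), there is $\Gamma\ge1$ such that
$$\max\{E_j,|z_j|\}\le\Gamma|\omega_{j-1}|.\tag{11}$$

**Lemma 7.** *There are $\gamma\in\mathcal K_\infty$ and $\bar\nu\in(0,1)$ with the following property. If an episode starts at $j$ and $b\ge0$ satisfies $|z_j|\le b$, $\sup_{k\ge j}|\omega_k|\le b$ and $E_j\le1+b$, then $|z_{j+l}|\le\gamma(b)\bar\nu^l$ throughout the episode.*

*Proof.* See Appendix A.7.

### 6.2 Proof of Theorem 2

Apply Lemma 7 to the first episode with $b=\max\{|z_0|,\sup_k|\omega_k|\}$. By (11), it applies to an episode starting at $j\ge1$ with $b=\Gamma\sup_{k\ge j-1}|\omega_k|$. Hence
$$\sup_k|z_k|\le\gamma(|z_0|)+\gamma\Big(\Gamma\sup_k|\omega_k|\Big).$$
If there are finitely many episodes, then $z_k\to0$. Otherwise their starting indices tend to infinity. In both cases,
$$\limsup_k|z_k|\le\gamma\Big(\Gamma\limsup_k|\omega_k|\Big).$$

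By (5), both $|u(t)|$ and $|z(t)|$ are bounded on $[t_k,t_{k+1})$ by a constant times $|z_k|+\|d\|_{[t_k,t_{k+1}]}$. The component $x_s$ is the state of a Hurwitz linear system driven by $u$ and $d$. This proves (3) and (4).

Finally, suppose that a strategy with at most $\mu$ symbols satisfies (4). Take $d=0$ and $x_s(0)=0$. The sets
$$Z_j:=\{z_0:|z_k|\le1\text{ for all }k\ge j\}$$
increase to $\mathbb R^n$. Each is covered by at most $\mu^j$ translates of $G^{-j}\mathbb B$, so its outer measure is at most $\operatorname{vol}\mathbb B$. This contradicts the continuity of Lebesgue outer measure along increasing unions. ∎

## 7 Example

Let $n_x=n=10$ and $B=I$, and let $A$ have a single real eigenvalue $\lambda$. The table compares the numbers of cells. Both strategies use two additional symbols.

| $A$ | $e^{\lambda\tau_s}$ | $\mu$ | $g$ | Cells in [1] | Minimum $M^*$ |
|---|---|---|---|---|---|
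| One Jordan block | 1.05 | 1.63 | 1 | at least 1024 | 2 |
| $\lambda I$ | 1.05 | 1.63 | 10 | at least 1024 | 11 |
| $\lambda I$ | 1.5 | 57.67 | 10 | at least 1024 | 58 |

In the second row, the data-rate bound permits two symbols, but a fixed quantizer needs eleven cells. In the third row, the same multiplicity costs nothing.

## 8 Conclusion

A single time-invariant zooming quantizer needs exactly $\max\{\lfloor\mu\rfloor,g\}+1$ cells, and two more symbols give ISS under unknown disturbances.

The construction uses extreme zoom factors and cells that need not be convex or connected, so it is not a practical design. We have not determined the minimum for convex cells or for a common zoom factor. Nor do we claim that both additional symbols are necessary.

## Appendix A Proofs of technical lemmas

### A.1 Proof of Lemma 1

Fix a class. Each eigenvalue has at most $g\le M-1$ chains. For $1\le j\le M-1$, let $x_j\in X^{(0)}$ be the sum, over all eigenvalues, of the first vectors of their $j$-th chains. Missing chains contribute zero.

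The matrices $S$ and $\mathcal N$ are polynomials in $U$. Hence $X$ is the direct sum of the $M-1$ invariant subspaces generated by the $x_j$. The $j$ largest of these have total dimension at least $jm/(M-1)$.

The differences $c_i-c_{i'}$ along the edges of a forest can be prescribed arbitrarily. So, for each class and forest, the required rank is attained by some choice of centers. It is then attained outside the zero set of a nonzero polynomial. Choose the centers outside these finitely many zero sets. ∎

### A.2 Proof of Lemma 2

Let $\mathcal F$ be the set of blocks with $y(w)$ in a given coset. Join two letters $i,i'$ if two words of $\mathcal F$ have these letters at the first place where they differ. Take a spanning forest of this graph, with $j$ edges.

For each edge, choose such words $w,w'$. Let $k$ be the place where they first differ, and $h_k$ their common height there. The vector
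$$\rho^{-k}R^{-h_k}\big(y(w)-y(w')\big)\in V$$
is a polynomial in $\rho,R,R^{-1}$ with coefficients in $\mathbb F$. At $\rho=0$ it equals $\Pi G^{-k}(c_i-c_{i'})$. This is a positive multiple of $S^{-k}\Pi(c_i-c_{i'})$, so it generates the same invariant subspace as $\Pi(c_i-c_{i'})$.

Form the matrix whose columns are these $j$ vectors and their images under $U,\dots,U^{m-1}$. By Lemma 1, it has a minor of order at least $jm/(M-1)$ that is nonzero at $\rho=0$. Since $\rho$ and $R$ are algebraically independent over $\mathbb F$, this minor is also nonzero at their actual values. Therefore
$$\frac{j}{M-1}\le\frac{\dim V}{m}.$$

Let $s(i)$ be the size of the component of the graph containing $i$. In the prefix tree of $\mathcal F$, the letters that can follow a given prefix lie in one component. A walk that chooses uniformly among them reaches each $w\in\mathcal F$ with probability at least $\prod_ks(w_k)^{-1}$. Every letter occurs $\ell/M$ times in a block, so
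$$\ln|\mathcal F|\le\frac\ell M\sum s\ln s,$$
where the sum runs over the component sizes $s$. By convexity, $s\ln s\le(s-1)\frac{M\ln M}{M-1}$ for $1\le s\le M$. Since $\sum(s-1)=j$, we obtain $\ln|\mathcal F|\le\frac{j\ell\ln M}{M-1}\le\beta\dim V$. ∎

### A.3 Proof of Lemma 3

Define
$$\varphi(V):=\operatorname{Ent}(w\mid y(w)\bmod V)-\beta\dim V,\qquad\phi(V):=\sum_{j<q}\varphi(U^jV).$$
The residues of $y$ modulo $V$ and $V'$ together determine its residue modulo $V\cap V'$. Each of them determines the residue modulo $V+V'$. Submodularity of entropy therefore gives
$$\phi(V)+\phi(V')\le\phi(V\cap V')+\phi(V+V').$$
Since $|\varphi|\le\beta m$, we also have $|\phi(UV)-\phi(V)|\le2\beta m$.

The function $\phi$ takes finitely many values; let $\phi^*$ be the largest. If $\phi(V)\ge\phi^*-e$, then
$$\phi(V\cap UV)\ge\phi^*-2e-2\beta m.$$
Start at a maximizer and repeatedly replace $V$ by $V\cap UV$. Within $m$ steps, we reach an invariant subspace $V$ with $\phi(V)\ge\phi^*-2^{m+1}m\beta$. Lemma 2 gives $\phi(V)\le0$ for this subspace. Hence $\phi^*\le2^{m+1}m\beta\le q\beta\varepsilon$. ∎

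### A.4 Proof of Lemma 4

All estimates below are for large generic $R$. Constants $c>0$ and implied constants do not depend on $R$.

Let $J_1$ be the least multiple of $q$ that is at least $(1-\varepsilon)J$. Put
$$Z:=e^{\beta J_1},\qquad\kappa:=R^{3mH},\qquad P:=Z^{1-(m+3)\varepsilon},\qquad P_1:=P\kappa^{-2m}.$$
By (9), $\kappa^{3m}\le Z^\varepsilon$, so $P_1\ge Z^{1-(m+4)\varepsilon}$. Every fixed polynomial in $J$ is $o(R)$. In particular, $\|U^{\pm j}\|\le R$ and $|U^{-j}y(w)|\le\kappa/2$ for $j\le J$.

**Step 1: Differences near a subspace.** Consider the finite list of vectors $U^{-j}(y(w)-y(w'))$ with $j<q$. Their coordinates are fixed Laurent polynomials in $R$, with exponents in $[-H,H]$.

If $p$ of these vectors are independent, their Gram determinant is a nonzero Laurent polynomial, and so is at least $cR^{-2pH}$. Their least singular value is then at least $cR^{-(2m-1)H}$. Consequently, the vectors of the list within distance $R^{-2mH}$ of any subspace $V$ span a space of dimension at most $\dim V$.

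Let $n_j(V,w)$ count the blocks $w'$ with
$$\operatorname{dist}\big(U^{-j}(y(w)-y(w')),V\big)\le1/\kappa.$$
For $q$ consecutive indices starting at $j_0$, apply the preceding observation to $U^{j_0}V$, and apply Lemma 3 to the resulting span. Summing over such groups gives, for independent uniform blocks $w_j$,
$$\mathbb E\sum_{j<J_1}\ln n_j(V,w_j)\le\beta J_1(\dim V+\varepsilon).$$

Let $\mathcal V$ be the family of subspaces spanned by at most $m$ vectors $U^{-j}(y(w)-y(w'))$ with $j<J_1$. Its size is polynomial in $J$. The terms $\ln n_j$ are independent and lie in $[0,\beta m]$. By Hoeffding's inequality and a union bound, there is a set $\mathcal T\subset\mathcal W^{J_1}$ with $|\mathcal T|\ge\frac12Z^{m(1-\varepsilon)}$ whose elements satisfy
$$\prod_{j<J_1}n_j(V,w_j)\le Z^{\dim V+2\varepsilon}\qquad\forall V\in\mathcal V.\tag{12}$$

**Step 2: Random weights.** Choose $\sigma_0,\dots,\sigma_{J_1-1}$ independently with density $(2P)^{-1}e^{-|\sigma-J^2P|/P}$. The event $\mathcal E$ that they all lie in $(0,2J^2P)$ fails with probability at most $Je^{-J^2}$. For $\mathbf w\in\mathcal T$, put
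$$\Sigma(\mathbf w):=\sum_{j<J_1}\sigma_jU^{-j}y(w_j).$$
Let $I(t)$ count the ordered pairs in $\mathcal T^2$ whose sums are within distance $t$.

For a pair $(\mathbf w,\mathbf w')$, inspect the vectors $u_j:=U^{-j}(y(w_j)-y(w'_j))$ in order. Select $u_j$ if its distance from the span of those already selected exceeds $1/\kappa$. Call the number $p$ of selected vectors the *rank* of the pair. Every $u_j$ is within $1/\kappa$ of the final span. By (12), at most $|\mathcal T||\mathcal V|Z^{p+2\varepsilon}$ pairs have rank $p$.

The selected vectors span a parallelepiped of volume at least $\kappa^{-p}$. Conditioning on the other weights gives
$$\Pr\big(|\Sigma(\mathbf w)-\Sigma(\mathbf w')|\le1\big)\le(\kappa/P)^p.$$

For $p=m$, we need a relative estimate. By Cramer's rule, every vector of norm at most $P_1$ is a combination of the selected vectors whose coefficients have absolute sum at most $m\kappa^{2m-1}P_1\le P$. Shifting the weights by these coefficients changes their joint density by a factor of at most $e$. Hence the density of $\Sigma(\mathbf w)-\Sigma(\mathbf w')$ on $P_1\mathbb B$ is within a factor $e$ of its value at zero. Summing over all pairs gives
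$$\mathbb E\,I(1)\le e^2P_1^{-m}\,\mathbb E\,I(P_1)+m|\mathcal T||\mathcal V|Z^{2\varepsilon}(Z\kappa/P)^{m-1}.\tag{13}$$

On $\mathcal E$, all sums lie in $P\kappa^2\mathbb B$. Partition this ball into sets of diameter at most $P_1$. The Cauchy–Schwarz inequality gives, on $\mathcal E$,
$$P_1^{-m}I(P_1)\ge c|\mathcal T|^2(P\kappa^2)^{-m}.\tag{14}$$
The last term in (13), divided by the right side of (14), is
$$O\big(|\mathcal V|\kappa^{3m-1}Z^{-\varepsilon}\big)=O(|\mathcal V|/\kappa)=o(1).$$
The contribution of the complement of $\mathcal E$ to the first term in (13) is also negligible relative to (14), because $\ln\kappa=O(J)$. Therefore some positive weights satisfy
$$I(1)\le9P_1^{-m}I(P_1).$$
Fix these weights.

Partition $X$ into cubes of side $P_1$. Divide each into equal small cubes with side between $1/(2m)$ and $1/m$. Suppose that the $i$-th large cube contains $N_i$ sums, counted with multiplicity, and that these occupy $s_i$ small cubes. Then, summing over the occupied large cubes,
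$$I(P_1)\le3^m\sum_iN_i^2,\qquad I(1)\ge\sum_iN_i^2/s_i.$$
So some $s_i\ge P_1^m/(9\cdot3^m)$. Thus $\Sigma(\mathcal T)+\mathbb B$ contains a set $\mathcal A$ that fills at least a fixed fraction $c$ of a cube of side $P_1$.

**Step 3: Filling the holes.** Work on the torus $X/P_1\mathbb Z^m$. If a set misses a fraction $\theta$ of the torus, its union with a uniformly random translate misses $\theta^2$ on average. Hence there are $v_1,\dots,v_p\in[0,P_1)^m$, with $3\le p=O(\ln J)$, such that $\mathcal A+\sum_i\{0,v_i\}$ misses a set of measure less than $\operatorname{vol}\mathbb B$. It follows that
$$\mathcal A':=\mathcal A+\sum_i\{0,v_i\}+\mathbb B$$
covers the torus.

In $X$, the set $\mathcal A'$ lies in a cube of side $(p+3)P_1$. Since $2^p\ge p+5$, the set $\mathcal A'+P_1\{0,\dots,2^p-1\}^m$ contains a cube of side $P_1$. The added grid is a sum of $mp$ two-point sets. It remains to realize $(m+1)p$ sets of the form $\{0,v\}$, up to translation, using the indices $J_1\le j<J$.

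Since $\varepsilon<1/m$, Lemma 2 shows that $\mathcal Y-\mathcal Y$ lies in no proper invariant subspace. By the Cayley–Hamilton theorem, the sets $U^{-j}(\mathcal Y-\mathcal Y)$ for any $m$ consecutive indices span $X$. From $m$ successive groups of $m$ indices, we can therefore pick a basis $U^{-j}(y_j-y'_j)$ with distinct indices. After exchanging $y_j$ and $y_j'$ where necessary, $v$ has nonnegative coefficients $\sigma_j$ in this basis. Then $\sum_j\sigma_jU^{-j}\mathcal Y$ contains a translate of $\{0,v\}$.

This uses $O(\ln J)$ indices in total, which is less than $J-J_1$. Give all unused indices weight zero, and then replace zero weights by small positive ones. We obtain
$$\tfrac12P_1\mathbb B\preceq\sum_{j<J}\sigma_jU^{-j}\mathcal Y+3\mathbb B.$$
Dividing by $3$ proves the lemma, since $P_1/6\ge e^{(1-(m+6)\varepsilon)\beta J}\ge\varrho$. ∎

### A.5 Proof of Lemma 5

Take $J$, $\varrho$ and $\sigma_j$ from Lemma 4, and put
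$$b:=\lceil(1-(m+8)\varepsilon)\varepsilon\beta\rceil,\qquad\Theta:=R^{-b}F^{-\ell-b}|_X.$$
By (9), $\varepsilon^2\beta\ge1$, so $1\le b\le(1-(m+7)\varepsilon)\varepsilon\beta$. For large $R$, we therefore have
$$\varrho\ge4R^ba^{\ell+b},\qquad(\ell+3b)\ln a<b\ln R.\tag{15}$$
Fix $R$. From now on, $L\to\infty$, and implied constants may depend on $R$. Let
$$T:=\Big\lfloor\frac{L}{J(\ell+3b)}\Big\rfloor,\qquad T':=(\ell+3b)T.$$

Let $\mathbb G$ be the closure of the powers of $S$, and put $\vartheta:=(1+\ln a/\ln R)/M$. Since $R$ is generic, no nontrivial character of $(\mathbb R/\mathbb Z)\times\mathbb G$ equals $1$ at $(\vartheta,S)$. By Kronecker's theorem, the multiples of this element are dense. By compactness, they visit each nonempty open set with bounded gaps.

For $h=Mi-k$, we have $\ln(R^ha^{-k})=M(i-k\vartheta)\ln R$. Thus, for any fixed accuracy, there are positions $(k_j,h_j)$ with
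$$jT'\le k_j\le jT'+O(1),\qquad R^{h_j}a^{-k_j}\approx\sigma_j,\qquad S^{-k_j}\approx S^{-j}\qquad(j<J).$$
In particular, $h_j\ln R=k_j\ln a+O(1)$. Our schedule consists of $J$ runs,
$$\big(k_j+p(\ell+b),\ h_j-pb\big),\qquad0\le p<T,\quad0\le j<J.$$

Condition (10) holds with equality within a run. Between runs, the available time is $2bT+O(1)$, and the height change is $bT+T'\ln a/\ln R+O(1)$. So (10) follows from (15). The last block ends before $JT'\le L$. The height bound follows from $\ln a<\ln M$ and $bT\ln R\le\beta TJ\le L\ln M$.

The projected sum of the schedule is
$$\operatorname{pr}_X\mathcal S=\sum_{p<T}\Theta^p\mathcal D,\qquad\mathcal D:=\operatorname{pr}_X\sum_{j<J}R^{h_j}F^{-k_j}\pi(\mathcal W).$$
Let $\Delta$ act on $X^{(p)}$ as multiplication by $(T')^p$. It commutes with $S$, and $\Delta^{-1}\mathcal N\Delta=\mathcal N/T'$. Therefore
$$\Delta^{-1}\operatorname{pr}_XR^{h_j}F^{-k_j}\pi(w)=R^{h_j}a^{-k_j}S^{-k_j}e^{-k_j\mathcal N/T'}\,\Delta^{-1}\operatorname{pr}_X\pi(w).$$
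Here $k_j/T'\to j$ and $\Delta^{-1}\operatorname{pr}_X\pi(w)\to y(w)$. Choose the accuracy first, and then take $L$ large. Every point of $\sum_j\sigma_jU^{-j}\mathcal Y$ is then within distance $1$ of $\Delta^{-1}\mathcal D$. Lemma 4 gives
$$\varrho\Delta\mathbb B\preceq\mathcal D+2\Delta\mathbb B.$$

Moreover, $\Delta^{-1}\Theta\Delta$ tends to $R^{-b}a^{-\ell-b}$ times an isometry. By (15), $2\Delta\mathbb B\subset\Theta(\varrho\Delta\mathbb B)$ for large $L$. Iterating $T$ times yields
$$\mathbb B\subset\varrho\Delta\mathbb B\preceq\operatorname{pr}_X\mathcal S+\varrho\,\Theta^T\Delta\mathbb B.$$
Since $a>1$, while $\Delta$ and the powers of $U$ grow polynomially, the last set lies in $R^{-bT}\mathbb B$ for large $L$.

Finally, $bT\ln R/L\to b\ln R/(J(\ell+3b))$ as $L\to\infty$. As $R\to\infty$, this limit tends to
$$\frac{b}{\varepsilon(\ell+3b)}\ge\frac{1-(m+8)\varepsilon}{1+3\varepsilon\ln M}\cdot\frac{\ln M}{m}>(1-\eta)\frac{\ln M}{m},$$
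where the last inequality follows from (7). ∎

### A.6 Proof of Lemma 6

Put $\alpha_i:=\ln a_i\in(0,\ln M)$ and
$$p_i:=\frac{m_i\alpha_i}{(1-\eta)^2\ln M}.$$
By (7), $\sum_ip_i\le1-\eta$. Choose $\chi>0$, independently of $R$, with $\chi(\alpha_i-\alpha_j)^2\ge8\ln M$ whenever $i\ne j$. Fix a large generic $R$, and then a large multiple $L$ of $M$.

Lemma 5, applied with duration $\lceil p_iL\rceil$, gives a schedule for class $i$. Its sum $\mathcal S_i$ satisfies
$$\mathbb B_i\preceq\operatorname{pr}_{X_i}\mathcal S_i+e^{-\alpha_iL/(1-\eta)}\mathbb B_i,\qquad\max_{v\in\mathcal S_i}|v|\le M^{4L},\tag{16}$$
where $\mathbb B_i$ is the unit ball of $X_i$. The second bound follows from the bound on the heights.

**Step 1: One period.** Shift the $i$-th schedule by $(k^{(i)},h^{(i)})$, with both entries divisible by $M$. Choose the $k^{(i)}$ so that the schedules lie in $[0,L]$, with gaps of at least $\eta L/(2n+2)$ between them and at both ends. Choose
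$$h^{(i)}\ln R=-\chi\alpha_i^2L+O(1).$$
All heights of positions are then at most $(\chi\ln^2M+3\ln M)L/\ln R+O(1)$ in absolute value. For large $R$, the gaps suffice for the required height changes. We obtain one period that starts and ends at height zero, and we repeat it.

Define the delays $l_i:=\lceil2\chi(\ln M-\alpha_i)\rceil$, and put
$$\Gamma_i:=R^{h^{(i)}}F^{-k^{(i)}-l_iL},\qquad\mathcal R:=\sum_i\Gamma_i\mathbb B_i.$$
The blocks of class $i$ in period $p+l_i$ contribute $F^{-pL}\Gamma_i\mathcal S_i$. For $j\ne i$, substitution gives
$$\ln\big\|\Gamma_i^{-1}\Gamma_j|_{X_i}\big\|\le\big(-\chi(\alpha_i-\alpha_j)^2+2\alpha_i+o(1)\big)L\le(-6\ln M+o(1))L.\tag{17}$$

Given a point of $\mathcal R$, use (16) to approximate its $i$-th component by an element of $\Gamma_i\mathcal S_i$, up to a fixed translation. Do this for every $i$, and subtract all the chosen elements. By (16) and (17), the $i$-th component of the remainder, multiplied by $F^L\Gamma_i^{-1}$, has norm at most
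$$e^{(\alpha_i+o(1))L}\big(e^{-\alpha_iL/(1-\eta)}+nM^{(-2+o(1))L}\big).$$
This is less than $1$ for large $L$. Fix such an $L$. We have shown that
$$\mathcal R\preceq\sum_i\Gamma_i\mathcal S_i+F^{-L}\mathcal R.\tag{18}$$

**Step 2: Many periods.** Iterate (18) $p_*$ times. The resulting terms use distinct blocks within the first $p_*+\bar l$ periods, where $\bar l:=\max_il_i$. Fix the unused blocks arbitrarily, and append $b_*$ letters $M$. This gives a family of words of length $L_*:=(p_*+\bar l)L+b_*$ and a vector $o_1$ such that
$$o_1+\mathcal R\subset\{\pi(w)\}+F^{-p_*L}\mathcal R.$$

All these words have $\rho(w)=\rho^{L_*}R^{(M-1)b_*}$. By (6), the maps $f_w$ have the same linear part $\Xi$, and
$$\Xi F^{-p_*L}=(R^{1-M}F)^{b_*}F^{\bar lL}.$$
For large $R$, the matrix $R^{1-M}F$ has spectral radius less than $1$. Choose $b_*$, independently of $p_*$, so that $\Xi F^{-p_*L}\mathcal R\subset\frac12\mathcal R$. Since $\rho<\nu$, we can then choose $p_*$ so that $\rho(w)\le\nu^{L_*}$.

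Each point of $o_1+\mathcal R$ is now mapped into $\frac12\mathcal R$ by some $f_w$. All eigenvalues of $\Xi=G^{L_*}/\rho(w)$ have modulus greater than $1$, so there is $o$ with $\Xi(o-o_1)=o$. Hence each point of $\mathcal R_*:=o+\mathcal R$ is mapped into $\mathcal R_*':=o+\frac12\mathcal R$ by some $f_w$. ∎

### A.7 Proof of Lemma 7

While the state is lost, we have $|z_{j+l}|\le(2\|G\|)^lb$ and, for $l\ge1$,
$$E_{j+l}=(4\|G\|)^l\max\{E_j,1\}.$$
So the state is visible after at most $l_*:=1+\log_2(1+b/r)$ steps.

Thereafter, each step within the episode satisfies $|\omega_k|\le\delta E_{k+1}$. A step with a nonzero symbol preserves visibility by Definition 1. A step with symbol $0$ does so because $\|G\|r_0/\rho_0+\delta\le r$.

The steps with symbol $0$ cut the remaining steps into stretches to which Definition 1 applies. Since $\rho_0=\nu/C$, the radius is multiplied by at most $C\nu^l$ over $l$ visible steps. Thus, throughout the episode,
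$$|z_{j+l}|\le\psi(b)\nu^l,\qquad\psi(b):=(1+\bar r)C(1+b)(4\|G\|/\nu)^{l_*}.$$
The function $\psi$ is continuous and increasing. By (5), we also have $|z_{j+l}|\le(2C_0)^lb$.

Choose $\theta\in(0,1)$ with $\bar\nu:=(2C_0)^\theta\nu^{1-\theta}<1$. The weighted geometric mean of the two bounds proves the lemma with $\gamma(b):=b^\theta\psi(b)^{1-\theta}$. ∎

## References

[1] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

[2] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[3] D. Liberzon, "On stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[4] D. Liberzon and D. Nešić, "Input-to-state stabilization of linear systems with quantized state measurements," *IEEE Trans. Autom. Control*, vol. 52, 2007.

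[5] Y. Sharon and D. Liberzon, "Input to state stabilizing controller for systems with coarse quantization," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] J. Hespanha, A. Ortega, and L. Vasudevan, "Towards the control of linear systems with minimum bit-rate," in *Proc. MTNS*, 2002.

[7] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

[9] N. S. Jayant, "Adaptive quantization with a one-word memory," *Bell Syst. Tech. J.*, vol. 52, 1973.

[10] A. P. Johnston and S. Yüksel, "Stochastic stabilization of partially observed and multi-sensor systems driven by Gaussian noise under fixed-rate information constraints," arXiv:1209.4365, 2012.

[11] K. G. Hare and N. Sidorov, "Multidimensional self-affine sets: non-empty interior and the set of uniqueness," arXiv:1506.08714, 2015.

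[12] D.-J. Feng and Z. Feng, "Typical self-affine sets with non-empty interior," arXiv:2209.09126, 2022.

[13] R. Impagliazzo and M. Naor, "Efficient cryptographic schemes provably as secure as subset sum," *J. Cryptology*, vol. 9, 1996.

[14] P. Erdős and A. Rényi, "Probabilistic methods in group theory," *J. Analyse Math.*, vol. 14, 1965.

[15] C. G. Moreira and J.-C. Yoccoz, "Stable intersections of regular Cantor sets with large Hausdorff dimensions," *Ann. of Math.*, vol. 154, 2001.

[16] Y. Peres and P. Shmerkin, "Resonance between Cantor sets," *Ergodic Theory Dynam. Systems*, vol. 29, 2009.
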